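# Polylogarithmic Width Suffices for Sampling the Posterior of Deep Bayesian Neural Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian neural networks are usually sampled with gradient-based Markov chains, although their posteriors are not log-concave. The known polynomial-time guarantees require a network whose size grows polynomially with the sample size $n$. We show that classification with the logistic likelihood does not need this. Consider a network of any fixed depth with a smooth activation and a Gaussian prior. The Langevin algorithm, started from the prior, samples the joint posterior of all weights in total variation and in polynomial time once the width exceeds the square of the *negative log marginal likelihood*, up to logarithmic factors. Consequently, width $\gamma^{-4}$ times a polylogarithmic factor suffices for data with kernel margin $\gamma$. We also prove a polylogarithmic bound for deep ReLU networks, and we show that a clipped version of the algorithm runs in time nearly linear in $n$. Under a standard cryptographic assumption, the exponent $4$ is optimal.

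## 1 Introduction

A Bayesian neural network predicts by averaging over the posterior distribution of its weights, so it is a basic question when this distribution can be sampled in polynomial time. General bounds for Langevin dynamics on non-convex potentials are exponential in the number of parameters (Raginsky et al., 2017).

Width is known to help (Hron et al., 2022; McDonald and Barron, 2024; Tiwary et al., 2026). However, these results either are asymptotic in the width or let the network grow polynomially with $n$. Much less is needed to *train* a classifier: if the data have a margin, gradient descent succeeds at a width polylogarithmic in $n$ (Ji and Telgarsky, 2020; Chen et al., 2021). Such results do not carry over directly to sampling. An optimizer may stay near its initialization and ignore the rest of the landscape, whereas a sampler must account for all of the posterior mass. To our knowledge, it has remained open whether the posterior of such a narrow network can be sampled efficiently.

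**Our contributions.** We answer this question affirmatively. Our main theorem assumes nothing about the labels, and its width requirement depends on them only through the marginal likelihood. Under a margin condition, the negative log marginal likelihood is polylogarithmic in $n$. The guarantee therefore covers networks with far fewer parameters than examples.

**Theorem 1 (Informal).** *Fix the depth. Suppose that the data are separated with margin $\gamma$ by the infinite-width covariance kernel of the prior, and that the width $m$ satisfies*

$$\text{(i) } m\ge\tilde\Omega(\gamma^{-4})\ \text{ for a smooth activation},\qquad \text{(ii) } m\ge\tilde\Omega(\gamma^{-26}\epsilon^{-4})\ \text{ for ReLU}.$$

*Then the Langevin algorithm outputs a sample within total variation $\epsilon$ of the posterior in polynomial time. If local pseudorandom generators with polynomial stretch exist, no polynomial-time sampler achieves (i) with an exponent smaller than $4$.*

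| | Deep | Guarantee | Size requirement |
|---|---|---|---|
| Hron et al. (2022) | yes | Gaussian limit after reparameterization | $m\to\infty$ |
| McDonald and Barron (2024) | no | log-concave coupling | $md\gtrsim(\beta n)^2$ |
| Tiwary et al. (2026) | yes | local log-Sobolev inequality | $m\gg n^3$ |
| **This work**, smooth | yes | sampling in total variation | $m\ge\tilde\Omega(\Gamma^{2})$ |
| **This work**, ReLU | yes | sampling in total variation | $m\ge\tilde\Omega(\Gamma^{13}\epsilon^{-4})$ |

Table 1: Sufficient network sizes. Here $d$ is the input dimension, $\beta$ is an inverse temperature, and $\Gamma\le1+\min\{n,\gamma^{-2}\}$ is defined in Section 4.1. The notation $\tilde\Omega$ hides powers of $\log(nmd/\epsilon)$. Priors, likelihoods and scalings differ between the studies.

**Related work.** Hron et al. (2022) showed that a reparameterized posterior approaches a Gaussian as the width grows, and Pezzetti et al. (2025) studied samplers in this limit. McDonald and Barron (2024) treated one hidden layer with the squared loss and an $\ell_1$-constrained prior. They noted that they could not obtain polynomial-time sampling and statistical risk control simultaneously. Corollary 2 gives both in our model. Tiwary et al. (2026) proved a log-Sobolev inequality for deep networks on a region where the posterior concentrates. We bound the error of the chain started from the prior, and do not claim a functional inequality.

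**Other related work.** We use two observations of Nitanda et al. (2019). A margin makes a kernel positive on the cone spanned by the labels, and the logistic risk of a network fails to be convex by an amount proportional to the sum of the absolute loss derivatives. Taheri and Thrampoulidis (2024) developed the second observation further. Curvature bounds through the largest entry of the backpropagated vectors are due to Liu et al. (2020). Counting ReLU sign changes is standard (Allen-Zhu et al., 2019).

Our discretization argument follows Dalalyan (2017), and our last coupling step follows Arnaudon et al. (2006). The clipping is a form of taming (Brosse et al., 2019). The lower bound uses a small group of specialized neurons, a mechanism that appears in the scaling arguments of Rubin et al. (2025).

## 2 Preliminary

We first describe the model. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

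### 2.1 Problem Setting

Let $(x_i,y_i)_{i=1}^n$ be examples in $\mathbb R^d\times\{-1,1\}$. The network has $L\ge1$ hidden layers of width $m$. Its parameters are $\theta=(W_1,\dots,W_{L+1})\in\mathbb R^p$, where $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{1\times m}$. It computes

$$h_0=\sqrt m\,x,\qquad z_l=\frac{W_lh_{l-1}}{\sqrt m},\qquad h_l=\sigma(z_l),\qquad f_\theta(x)=z_{L+1}.$$

The prior is $\mu=\mathcal N(0,I_p)$. Put $\ell(u)=\log(1+e^{-u})$, $u_i=y_if_\theta(x_i)$ and $\mathcal L(\theta)=\sum_{i=1}^n\ell(u_i)$. The negative log marginal likelihood and the untempered posterior are

$$\mathcal F=-\log\mathbb E_\mu e^{-\mathcal L}\ge0,\qquad d\pi=e^{\mathcal F-\mathcal L}\,d\mu .$$

In particular, $\pi\le e^{\mathcal F}\mu$.

### 2.2 Loss Derivatives and Backpropagation

Let $q_i=-\ell'(u_i)=1/(1+e^{u_i})$ and $Q=\sum_iq_i$. The logistic loss has the following properties:

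$$Q\le\min\{n,\mathcal L\},\qquad \log\ell\ \text{ and }\ \log(-\ell')\ \text{ are 1-Lipschitz}.\tag{1}$$

We have $\nabla\mathcal L=-\sum_iq_iy_i\nabla f_\theta(x_i)$, where

$$g_{L+1}=1,\qquad b_l=\frac{W_{l+1}^\top g_{l+1}}{\sqrt m},\qquad g_l=\sigma'(z_l)\odot b_l,\qquad\nabla_{W_l}f_\theta=\frac{g_lh_{l-1}^\top}{\sqrt m}.$$

For ReLU we set $\sigma'(0)=0$. These formulas then give the derivative almost everywhere along every line, because an absolutely continuous function has derivative zero almost everywhere on its zero set. We write $u_i',q_i',Q',z_l',b_l',\dots$ for the quantities at a second parameter $\theta'$.

## 3 Brief Review of Langevin Methods

The posterior is invariant for the diffusion

$$dX_t=-(X_t+\nabla\mathcal L(X_t))\,dt+\sqrt2\,dB_t.\tag{2}$$

A standard way to prove convergence is to drive two copies with the same noise. They approach each other exponentially fast as long as $\langle\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta'),\theta-\theta'\rangle\ge-\frac12\|\theta-\theta'\|^2$.

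The obstacle is the indefinite part $-\sum_iq_iy_i\nabla^2f_\theta(x_i)$ of the Hessian. At typical parameters, each $\nabla^2f_\theta(x_i)$ has operator norm about $m^{-1/2}$. Bounding $Q$ by $n$ therefore requires a width polynomial in $n$. Moreover, $Q$ really is of order $n$ under the prior. We will show that only the value of $Q$ under the *posterior* matters.

## 4 Convergence Analysis of the Langevin Algorithm

We draw $\theta_0\sim\mu$ and iterate, with independent $\xi_k\sim\mathcal N(0,I_p)$,

$$\theta_{k+1}=\theta_k-\eta(\theta_k+G(\theta_k))+\sqrt{2\eta}\,\xi_k,\qquad G=\min\{1,S/\mathcal L\}\,\nabla\mathcal L.\tag{3}$$

The clipping level $S\in[m,\infty]$ is arbitrary, and $S=\infty$ gives the ordinary unadjusted Langevin algorithm. We put $\bar S=\min\{S,n\}$.

**Assumption 1.**
**(A1)** $\|x_i\|=1$ for all $i$.
**(A2)** The activation $\sigma$ is either ReLU or *smooth*, by which we mean a nonzero $\mathcal C^2$ function with bounded $\sigma'$ and $\sigma''$.

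**Remark.** Smooth activations include tanh, sigmoid, softplus, GELU and swish. The positive constants $C$ and $c$ depend only on $L$ and $\sigma$, and may change between occurrences.

### 4.1 Margin and Marginal Likelihood

Let $K_0(x,x')=x^\top x'$. Let $K_l(x,x')=\mathbb E[\sigma(U)\sigma(U')]$, where $(U,U')$ is a centered Gaussian pair whose covariance is the Gram matrix of $K_{l-1}$ on $x,x'$. Then $K_L$ is the covariance kernel of the infinite-width prior. Let $\mathcal H$ be its reproducing kernel Hilbert space, and define

$$\Gamma=1+\min_{\varphi\in\mathcal H}\Big\{\|\varphi\|_{\mathcal H}^2+\sum_{i=1}^n(1-y_i\varphi(x_i))_+\Big\}.$$

The data have *margin* $\gamma\in(0,1]$ if some $\varphi$ with $\|\varphi\|_{\mathcal H}\le1$ satisfies $y_i\varphi(x_i)\ge\gamma$ for all $i$. In this case $\Gamma\le1+\gamma^{-2}$. If $k$ of the labels are then corrupted, $\Gamma\le1+\gamma^{-2}+Ck/\gamma$. Every dataset satisfies $\Gamma\le1+n$.

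**Proposition 1.** *Under Assumption 1, if $m\ge C\Gamma^2\log(en)$, then $\mathcal F\le C\Gamma\log^2(en)$.*

### 4.2 Main Results

For $\epsilon\in(0,1/2]$, define

$$\Lambda=\log(np/\epsilon),\qquad s=\mathcal F+\Lambda,\qquad J=\lceil(\bar Sp/\epsilon)^2\rceil,\qquad T=\lceil7\Lambda\rceil.$$

**Theorem 2 (Convergence to the Posterior).** *Suppose Assumption 1 holds. There is a constant $C_*$, depending only on $L$ and $\sigma$, with the following property. Assume*

$$m\ge C_*s^2\Lambda^{L+1}\quad(\sigma\text{ smooth}),\qquad\qquad m\ge C_*s^{13}\epsilon^{-4}\quad(\sigma=\mathrm{ReLU}).\tag{4}$$

*Then the iteration (3) with $\eta=1/J$ and $N=JT$ steps satisfies $\mathrm{TV}(\mathrm{Law}(\theta_N),\pi)\le\epsilon$.*

The algorithm does not need to know $\mathcal F$. Proposition 1 gives $s\le C\Gamma\Lambda^2$, and hence the following.

**Corollary 1.** *The conclusion of Theorem 2 holds if $m\ge C\Gamma^2\Lambda^{L+5}$ for smooth $\sigma$, or if $m\ge C\Gamma^{13}\Lambda^{26}\epsilon^{-4}$ for ReLU. For data with margin $\gamma$, one may replace $\Gamma$ by $\gamma^{-2}$.*

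One step costs $O(np)$ operations. With $S=m$, the total cost is $n\cdot\mathrm{poly}(m,d,1/\epsilon,\log n)$. The output also generalizes.

**Corollary 2.** *Let the examples be i.i.d. from a distribution whose support has margin $\gamma$, and let $m$ be as in Corollary 1. Then, for a fresh example $(x,y)$,*

$$\mathbb P[yf_{\theta_N}(x)\le0]\le\frac{C\log^2(en)}{\gamma^2n}+\epsilon,$$

*where the probability is also over the training data and the algorithm.*

We complement these results with a lower bound. It uses the *local pseudorandom generator assumption* in the form of Daniely and Vardi (2021). This states that for every $a>1$ there is a predicate of constant arity such that its values on $k^a$ random public tuples of $k$ secret random bits cannot be distinguished from uniform bits in polynomial time with advantage above $1/3$.

**Theorem 3 (Optimality of the Exponent).** *Let $L=1$, $\sigma=\tanh$ and $\delta\in(0,1)$. Under the local pseudorandom generator assumption, no $\mathrm{poly}(n,m,d)$-time algorithm samples within total variation $1/10$ of $\pi$ on all instances that satisfy both $m\ge\gamma^{-4+\delta}$ and $\mathcal F\le m^{1/2+\delta}$.*

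In Theorem 3, distributions are compared after rounding the weights to polynomially many bits.

### 4.3 Proof Idea

We compare (3) with a copy started from $\pi$, using three propositions. Put $R=3\sqrt s$. The first proposition lets the two chains start close together, whatever the dimension.

**Proposition 2.** *There is a coupling of $\theta_0\sim\mu$ and $\theta_0'\sim\pi$ such that $\mathbb P[\|\theta_0-\theta_0'\|>R]\le e^{-\Lambda}$.*

The second says that a posterior sample has small loss and that the network is nearly linear around it.

**Proposition 3.** *Let $c_0\in(0,1)$, and assume (4) with $C_*$ large enough in terms of $c_0,L,\sigma$. There are $\kappa\in[0,c_0/s]$, $\rho\in[0,c_0\epsilon/s^2]$ and a set $\mathcal G$ with $\pi(\mathcal G^c)\le e^{-24\Lambda}$ such that the following holds. Every $\theta'\in\mathcal G$ satisfies $\|\theta'\|\le2\sqrt p$ and $\mathcal L(\theta')\le26s$. Moreover, for all $i$ and all $\theta$ with $\|\theta-\theta'\|\le R$,*

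$$\|\nabla f_\theta(x_i)\|\le C,\qquad\|\nabla f_\theta(x_i)-\nabla f_{\theta'}(x_i)\|\le\kappa\|\theta-\theta'\|+\rho.\tag{5}$$

*In addition, $Y(\theta)=\|\theta\|+\|\nabla\mathcal L(\theta)\|$ satisfies $\mathbb E_\pi Y^4\le C(np)^4$.*

For smooth activations, the inequality $\pi\le e^{\mathcal F}\mu$ alone would prove this for $m\gtrsim s^3$. We reach the optimal power $s^2$ by resampling one neuron at a time.

The third proposition gives contraction when only *one* of the two points is typical for the posterior.

**Proposition 4.** *In the setting of Proposition 3, let $c_0$ be small enough. Let $\theta'\in\mathcal G$, and suppose $D=\theta-\theta'$ satisfies $\|D\|\le R$. Then:*

1. $\langle G(\theta)-G(\theta'),D\rangle\ge-\frac14\|D\|^2-Cs^2\rho^2$.
2. $\|G(\theta)-G(\theta')\|\le C\bar S(\|D\|+\rho)$.
3. *If $\|D\|\le1$, then $G=\nabla\mathcal L$ at both points, and part 2 holds with $\min\{\bar S,s\}$ in place of $\bar S$.*

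The point $\theta$ may have $Q$ of order $n$, so its negative curvature may be very large. In that case, however, many of its logits differ substantially from those of $\theta'$. The convexity of $\ell$ then contributes a positive term of order $Q$, which outweighs the negative one.

## 5 Conclusion

We have shown that the marginal likelihood controls the width at which the posterior of a neural network classifier can be sampled. For data with a margin, polylogarithmic width suffices at every fixed depth. For smooth activations, the dependence on the margin is conditionally optimal, already with one hidden layer. We have not optimized the dependence on the depth, the iteration count, or the ReLU exponents. It remains open whether ReLU networks also admit the width $\tilde O(\gamma^{-4})$.

# Appendix

The constants $C,c$ never depend on $c_0$ or $C_*$. We choose $c_0$ small first and $C_*$ large afterwards. Either condition in (4) implies $p\ge m\ge C_*s^2$, and we always have $s\ge\Lambda\ge\max\{1,\log m\}$. We use these inequalities freely.

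## A Auxiliary Results

Besides standard concentration inequalities, we use four known facts.

**(F1)** For every $\bar\theta$ and measurable $\Psi\ge0$, Jensen's inequality gives
$$-\log\mathbb E_{\mathcal N(0,I)}e^{-\Psi}\le\tfrac12\|\bar\theta\|^2+\mathbb E_{\mathcal N(\bar\theta,I)}\Psi.$$

**(F2)** (Strassen, 1965.) Let $A^R$ denote the closed $R$-neighborhood of $A$. If $\pi(A)\le\mu(A^R)+\delta$ for all closed $A$, then $\mu$ and $\pi$ have a coupling under which the distance exceeds $R$ with probability at most $\delta$.

**(F3)** (Superposition principle; Trevisan, 2016.) Suppose $v\in L^1(\pi)$ is a vector field with $\int(\Delta\varphi+v\cdot\nabla\varphi)\,d\pi=0$ for all $\varphi\in\mathcal C_c^2$. Then $dX_t=v(X_t)\,dt+\sqrt2\,dB_t$ has a weak solution on $[0,T]$ with $X_t\sim\pi$ for all $t$.

**(F4)** (Föllmer's entropy bound, see Lehec, 2013, combined with Pinsker's inequality.) Let $B$ be a Brownian motion in some filtration, let $v_t$ be progressively measurable, and let $X_0$ be measurable at time $0$. On $[0,T]$, the laws of $(X_0,\sqrt2B)$ and $(X_0,\sqrt2B+\int_0^\cdot v_t\,dt)$ are within total variation $\big(\frac18\mathbb E\int_0^T\|v_t\|^2dt\big)^{1/2}$.

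The next two lemmas are also standard (cf. Daniely et al., 2016; Zhang, 2006). Put $\hat K_l(x,x')=\langle h_l(x),h_l(x')\rangle/m$.

**Lemma 1.** *For $1\le t\le cm$, with $\mu$-probability at least $1-Cn^2e^{-t}$, all $l\le L$ and all $i,j$ satisfy*

$$|\hat K_l(x_i,x_j)-K_l(x_i,x_j)|\le C\sqrt{t/m},\qquad c\le\hat K_l(x_i,x_i)\le C.$$

*Proof.* Each $K_l(x_i,x_i)$ is a positive constant, so the second claim follows from the first.

The map $\Phi(\Sigma)=\mathbb E_{\mathcal N(0,\Sigma)}[\sigma(U)\sigma(U')]$ is Lipschitz on covariance matrices with diagonal in $[c,C]$. For smooth $\sigma$, this follows by Gaussian interpolation, since the second derivatives of $\sigma(u)\sigma(u')$ grow at most linearly. For ReLU, $\Phi=\sqrt{\Sigma_{11}\Sigma_{22}}\,\psi(r)$, where $r$ is the correlation and $\psi'(r)=\mathbb P[U>0,U'>0]$.

We have $\hat K_0=K_0$. Given the earlier layers, $\hat K_l(x_i,x_j)$ is an average of $m$ independent sub-exponential variables with mean $\Phi(\hat K_{l-1})$. Bernstein's inequality and induction on $l$ finish the proof. ∎

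**Lemma 2.** *For i.i.d. data, let $\mathrm{err}(\theta)=\mathbb P_{(x,y)}[yf_\theta(x)\le1]$. Then $\mathbb E\,\mathbb E_\pi\mathrm{err}\le4\,\mathbb E\mathcal F/n$, where $\mathbb E$ is over the data.*

*Proof.* For $u\le1$ we have $e^{-\ell(u)}\le3/4$, so $\mathbb Ee^{-\mathcal L(\theta)}\le e^{-n\,\mathrm{err}(\theta)/4}$ for each $\theta$. Hence
$$\mathbb E\,\mathbb E_\pi e^{n\,\mathrm{err}/4-\mathcal F}=\mathbb E_\mu\mathbb E\,e^{n\,\mathrm{err}/4-\mathcal L}\le1.$$
Now apply Jensen's inequality. ∎

## B Relationship between Margin and Marginal Likelihood

*Proof of Proposition 1.* By Lemma 1, with probability at least $1/2$ the hidden layers satisfy $|\hat K_L-K_L|\le1/(4\Gamma)$ on all pairs of examples. Fix such hidden layers.

For $q\in[0,1]^n$, let $V(q)=\sum_{i,j}q_iq_jy_iy_jK_L(x_i,x_j)$, and define $\hat V$ in the same way from $\hat K_L$. Support vector machine duality gives

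$$\Gamma-1=\max_{q\in[0,1]^n}\big\{\|q\|_1-\tfrac14V(q)\big\}.$$

Let $q$ maximize the corresponding objective with $\hat V$. Shrinking $q$ cannot increase that objective, so $\hat V(q)\le2\|q\|_1$. This inequality is preserved when $q$ is scaled down. If $\|q\|_1\ge4\Gamma$, scale $q$ so that $\|q\|_1=4\Gamma$. Then

$$\Gamma-1\ge\|q\|_1-\tfrac14\hat V(q)-\frac{\|q\|_1^2}{16\Gamma}\ge4\Gamma-2\Gamma-\Gamma,$$

which is a contradiction. Thus the maximum with $\hat V$ is at most $4\Gamma$. By duality again, there is $a\in\mathbb R^m$ such that

$$\|a\|^2+\sum_i(1-t_i)_+\le4\Gamma,\qquad t_i=y_i\langle a,h_L(x_i)\rangle/\sqrt m.$$

Let $\lambda=\log(en)$ and draw $W_{L+1}\sim\mathcal N(\lambda a,I)$. Then $u_i=\lambda t_i+Z_i$, where $Z_i$ is a centered Gaussian with variance at most $C$. Since $\ell$ is decreasing and 1-Lipschitz,

$$\mathbb E\ell(u_i)\le\lambda(1-t_i)_++\mathbb Ee^{-\lambda-Z_i}\le\lambda(1-t_i)_++C/n.$$

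Applying (F1) to the last layer gives $\mathbb E_{W_{L+1}\sim\mathcal N(0,I)}e^{-\mathcal L}\ge e^{-4\lambda^2\Gamma-C}$. Averaging over the hidden layers loses at most a factor of $2$. ∎

## C Proofs of Main Results

*Proof of Proposition 2.* Suppose $\pi(A)\ge e^{-\Lambda}$. Then $\mu(A)\ge e^{-s}$. Since $R\ge2\sqrt{2s}$, Gaussian isoperimetry gives $\mu(A^R)\ge1-e^{-s}$. Hence $\pi(A)\le\mu(A^R)+e^{-\Lambda}$ for every closed $A$, and (F2) applies. ∎

*Proof of Proposition 4.* Since $\mathcal L(\theta')\le26s\le m/4$, there is no clipping at $\theta'$. Put $\chi=(\kappa\|D\|+\rho)\|D\|$, so that $\chi\le12c_0\le1/8$. Integrating (5) along the segment gives

$$|y_i\langle\nabla f_{\theta'}(x_i),D\rangle-(u_i-u_i')|\le\chi,\qquad|y_i\langle\nabla f_\theta(x_i),D\rangle-(u_i-u_i')|\le2\chi.\tag{6}$$

*Part 1 when $\mathcal L(\theta)\le S$.* Let $M=\sum_i(q_i-q_i')(u_i'-u_i)$. Every term is nonnegative. If $q_i>3q_i'$, then $u_i'-u_i>1$ by (1). So every term is also at least $q_i-3q_i'$, which gives

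$$Q\le M+3Q'.$$

Using (6), we obtain

$$\langle G(\theta)-G(\theta'),D\rangle\ge M-2\chi Q-\chi Q'\ge(1-2\chi)M-7\chi Q'\ge-182\,s\chi.$$

For small $c_0$, we have $182s\chi\le\frac18\|D\|^2+182s\rho\|D\|\le\frac14\|D\|^2+Cs^2\rho^2$.

*Part 1 when $\mathcal L(\theta)>S$.* By (6), (1) and the convexity of $\ell$,

$$\langle\nabla\mathcal L(\theta),D\rangle\ge\sum_iq_i(u_i'-u_i)-2\chi Q\ge\mathcal L(\theta)-\mathcal L(\theta')-\tfrac14\mathcal L(\theta)\ge\tfrac12\mathcal L(\theta).$$

Therefore $\langle G(\theta),D\rangle\ge S/2\ge m/2$. On the other hand, $|\langle G(\theta'),D\rangle|\le CsR\le m/2$. The difference is thus nonnegative.

*Parts 2 and 3.* Suppose $\|D\|\le1$. Then $|u_i-u_i'|\le C\|D\|$. By (1), $\mathcal L(\theta)\le Cs\le S$ and $|q_i-q_i'|\le Cq_i'\|D\|$. Together with (5), this gives $\|G(\theta)-G(\theta')\|\le CQ'(\|D\|+\rho)$, where $Q'\le\min\{n,26s\}\le\bar S$. If $\|D\|>1$, it suffices to note that $\|G\|\le CQ\min\{1,S/\mathcal L\}\le C\bar S$ at both points. ∎

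*Proof of Theorem 2.* Couple $\theta_0$ and $\theta_0'$ by Proposition 2. Run (3) from both points with the same noise, realized as the increments of $\sqrt2$ times a Brownian motion. Put $D_k=\theta_k-\theta_k'$.

*Step 1: the second chain is nearly stationary.* The density of $\pi$ is locally Lipschitz and $Y\in L^1(\pi)$. Integration by parts and (F3) give a solution of (2) with $X_t\sim\pi$ for all $t\le T$. Let $\underline t=\eta\lfloor t/\eta\rfloor$. The sequence $(X_{k\eta})$ is the iteration (3) driven by $\sqrt2B+\int_0^\cdot v_t\,dt$, where

$$v_t=X_{\underline t}+G(X_{\underline t})-X_t-\nabla\mathcal L(X_t).$$

Fix $t$. By Proposition 3 and the Cauchy–Schwarz inequality, $\mathbb E_\pi[Y\mathbf 1_{\mathcal G^c}]\le Ce^{-11\Lambda}$. Hence, outside an event of probability $Ce^{-11\Lambda}$,

$$X_{\underline t}\in\mathcal G,\qquad\int_{\underline t}^t(Y\mathbf 1_{\mathcal G^c})(X_r)\,dr\le\eta,\qquad\|B_t-B_{\underline t}\|\le2\sqrt{\eta p}.$$

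Since $Y\le3\sqrt p$ on $\mathcal G$, these bounds imply $\|X_t-X_{\underline t}\|\le7\sqrt{\eta p}\le1$. Part 3 of Proposition 4 then gives

$$\|v_t\|\le C(\bar S\sqrt{\eta p}+s\rho)\le C(\epsilon/\sqrt p+s\rho).$$

We always have $\|v_t\|\le Y(X_{\underline t})+Y(X_t)$. By Cauchy–Schwarz, the exceptional event contributes at most $C(np)^2e^{-5\Lambda}\le C\epsilon^2/p$ to $\mathbb E\|v_t\|^2$. Thus

$$\mathbb E\int_0^T\|v_t\|^2dt\le C\epsilon^2(\Lambda/p+c_0^2)\le\epsilon^2/8.$$

By (F4), the sequences $(\theta_k')_{k\le N}$ and $(X_{k\eta})_{k\le N}$ are within total variation $\epsilon/8$. In particular, $\mathrm{TV}(\mathrm{Law}(\theta_N'),\pi)\le\epsilon/8$. Also, the event

$$\mathcal E=\{\|D_0\|\le R\ \text{ and }\ \theta_k'\in\mathcal G\text{ for all }k\le N\}$$

satisfies $\mathbb P[\mathcal E^c]\le e^{-\Lambda}+(N+1)e^{-24\Lambda}+\epsilon/8\le\epsilon/2$.

*Step 2: contraction.* On $\mathcal E$, if $\|D_k\|\le R$, then Proposition 4 and $\eta\bar S^2\le p^{-2}$ give

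$$\begin{aligned}\|D_{k+1}\|^2&\le(1-\tfrac32\eta)\|D_k\|^2+C\eta s^2\rho^2+C\eta^2\bar S^2(\|D_k\|^2+\rho^2)\\&\le(1-\eta)\|D_k\|^2+C\eta s^2\rho^2.\end{aligned}$$

Since $Cs^2\rho^2\le R^2$, induction shows that $\|D_k\|\le R$ for all $k\le N$. At $k_0=N-J$ we have $k_0\eta\ge6\Lambda$, so

$$\|D_{k_0}\|\le r:=Re^{-3\Lambda}+Cs\rho\le1.$$

*Step 3: merging the chains.* For $k_0\le k\le N$, let $\tilde\theta_k=\theta_k'+\frac{N-k}{J}D_{k_0}$. This sequence starts at $\theta_{k_0}$ and ends at $\theta_N'$. It obeys (3) with an additional term $\eta w_k$, where

$$w_k=\tilde\theta_k-\theta_k'+G(\tilde\theta_k)-G(\theta_k')-D_{k_0}.$$

On $\mathcal E$, part 3 of Proposition 4 gives $\|w_k\|\le Cs(r+\rho)\le C\epsilon(1/p+c_0)\le\epsilon/8$.

Let $\hat\theta_k$ be the iteration (3) started at $\theta_0$, with the additional term $\eta w_k\mathbf 1\{\|w_k\|\le\epsilon/8\}$ at the steps $k\ge k_0$. Then $\hat\theta_N=\theta_N'$ on $\mathcal E$. The added drift is adapted, has norm at most $\epsilon/8$, and acts for one unit of time. By (F4), the laws of $\hat\theta_N$ and $\theta_N$ are within $\epsilon/8$. Altogether,

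$$\mathrm{TV}(\mathrm{Law}(\theta_N),\pi)\le\epsilon/8+\mathbb P[\mathcal E^c]+\epsilon/8\le\epsilon.\qquad∎$$

Corollary 2 follows from Corollary 1, Proposition 1 and Lemma 2.

## D Proof of Proposition 3

### D.1 Deterministic Estimates

Define the seminorm

$$\omega(\theta)=m^{-1/2}\max\Big\{\max_i\|W_1x_i\|,\ \max_{l\ge2}\|W_l\|_{\rm op}\Big\}\le\|\theta\|/\sqrt m.$$

All quantities below are evaluated at a training input. Induction over the layers gives $\|\nabla f_\theta\|\le C(1+\omega(\theta))^L$.

Suppose $\omega(\theta),\omega(\theta')\le4$, and let $D=\theta-\theta'$. The same induction gives $\|h_l\|\le C\sqrt m$ and $\|b_l\|,\|g_l\|\le C$. From the identity
$$\sqrt m\,(z_l-z_l')=W_l(h_{l-1}-h_{l-1}')+(W_l-W_l')h_{l-1}'$$
we get $\|z_l-z_l'\|\le C\|D\|$. The backward recursion gives

$$\begin{aligned}\|b_l-b_l'\|&\le C\|g_{l+1}-g_{l+1}'\|+C\|W_{l+1}-W_{l+1}'\|/\sqrt m,\\ \|g_l-g_l'\|&\le C\|b_l-b_l'\|+\|b_l'\|_\infty\|\sigma'(z_l)-\sigma'(z_l')\|.\end{aligned}\tag{7}$$

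Consequently,

$$\|\nabla f_\theta-\nabla f_{\theta'}\|\le\frac{C\|D\|}{\sqrt m}+C\max_{l\le L}\|b_l'\|_\infty\|\sigma'(z_l)-\sigma'(z_l')\|.\tag{8}$$

The maximum norm in (8) is needed only at $\theta'$.

### D.2 Estimates by Change of Measure

Gaussian concentration gives, for $t\ge0$,

$$\mu(\omega>2+t)\le(n+L)e^{-mt^2/2},\qquad\mu(\|\theta\|>(1+t)\sqrt p)\le e^{-pt^2/2}.\tag{9}$$

Since $\pi\le e^{\mathcal F}\mu$, both events have $\pi$-probability at most $e^{-t^2}$ when $t\ge1$. As $Y\le\|\theta\|+Cn(1+\omega)^L$, this proves $\mathbb E_\pi Y^4\le C(np)^4$.

**Lemma 3.** *Fix $\tau>0$. Let $\mathcal G_{L+1}$ be the set of parameters for which $\omega\le3$, $\|\theta\|\le2\sqrt p$, $\mathcal L\le26s$, and, at every training input and every $1\le l\le L$,*

$$\|h_l\|_\infty\le C\sqrt s,\qquad\|b_l\|_\infty\le C\sqrt{s/m},\qquad\#\{j:|z_{l,j}|\le\tau\}\le C(m\tau+s).$$

*For a suitable $C$, independent of $\tau$, we have $\pi(\mathcal G_{L+1}^c)\le e^{-25\Lambda}$.*

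*Proof.* The definition of $\pi$ gives $\pi(\mathcal L>26s)\le e^{\mathcal F-26s}\le e^{-26\Lambda}$. It therefore suffices to show that the other conditions fail with $\mu$-probability at most $e^{-26s}$.

We use (9), and Lemma 1 with $t=40s$. Given the earlier layers, the $z_{l,j}$ are independent centered Gaussians with variance $\hat K_{l-1}(x_i,x_i)$, which lies in $[c,C]$ on the event of Lemma 1. Gaussian and binomial tail bounds give the first and third displayed conditions. Each individual bound fails with probability at most $2e^{-t}$.

For the second condition, write the $j$-th basis vector as $e_j=(h_{l,j}/\|h_l\|^2)h_l+e^\perp$ with $e^\perp\perp h_l$. Then

$$\sqrt m\,|b_{l,j}|=|\langle g_{l+1},W_{l+1}e_j\rangle|\le\|g_{l+1}\|\,\|W_{l+1}\|_{\rm op}\frac{|h_{l,j}|}{\|h_l\|}+|\langle g_{l+1},W_{l+1}e^\perp\rangle|.$$

The first term is at most $C\sqrt s$ on the events above. For the second term, condition on $W_{l+1}h_l$ and on all other layers. This fixes $g_{l+1}$ and leaves $W_{l+1}e^\perp\sim\mathcal N(0,\|e^\perp\|^2I)$. So the second term exceeds $\sqrt{2t}\,\|g_{l+1}\|$ with probability at most $2e^{-t}$.

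The total failure probability is at most $Cn^2pe^{-40s}\le e^{-26s}$. ∎

If $\theta'\in\mathcal G_{L+1}$ and $\|\theta-\theta'\|\le R\le\sqrt m$, then $\omega(\theta)\le4$. Hence (8) and the first inequality of (5) hold. It remains to prove the second inequality of (5).

### D.3 ReLU Networks

Take $\mathcal G=\mathcal G_{L+1}$ with $\tau=C_*^{1/4}s^{3/2}m^{-1/2}$, which lies in $[s/m,1]$. A neuron with $|z_{l,j}'|>\tau$ changes state only if $|z_{l,j}-z_{l,j}'|>\tau$. Therefore

$$\|\sigma'(z_l)-\sigma'(z_l')\|\le C\sqrt{m\tau}+C\|D\|/\tau.$$

By (8), inequality (5) holds with $\kappa=C\tau^{-1}\sqrt{s/m}$ and $\rho=C\sqrt{s\tau}$. We have $s\kappa\le CC_*^{-1/4}$. By (4), we also have $s^2\rho\le CC_*^{1/8}s^{13/4}m^{-1/4}\le CC_*^{-1/8}\epsilon$. This proves the proposition for ReLU.

### D.4 Smooth Networks

Let $\alpha_l=(A\sqrt\Lambda)^{L+1-l}$, where the constant $A\ge1$ is chosen below. With $\tau=1$ in Lemma 3, define

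$$\mathcal G_l=\{\theta\in\mathcal G_{l+1}:\max_i\|b_l(x_i)\|_\infty\le\alpha_l/\sqrt m\},\qquad l=L,\dots,1.$$

We will show that every hidden neuron $(l,j)$ satisfies

$$\pi\Big(\theta\in\mathcal G_{l+1},\ \max_i|b_{l,j}(x_i)|>\alpha_l/\sqrt m\Big)\le e^{-27\Lambda}.\tag{10}$$

There are $Lm\le e^\Lambda$ hidden neurons, so (10) implies that $\mathcal G=\mathcal G_1$ satisfies $\pi(\mathcal G^c)\le e^{-24\Lambda}$. By (8), inequality (5) then holds with $\rho=0$ and $\kappa=C\alpha_1/\sqrt m\le c_0/s$, which proves the proposition.

*Isolating one neuron.* Put $\alpha=\alpha_{l+1}$. Let $v$ be the $j$-th row of $W_l$, let $w$ be the $j$-th column of $W_{l+1}$, and let $\zeta$ collect all other weights. Fix $\zeta$ such that $\mathcal A=\{(v,w):\theta\in\mathcal G_{l+1}\}$ is nonempty.

The neuron contributes $a_i=h_{l,j}(x_i)\,w/\sqrt m$ to $z_{l+1}(x_i)$. Let $\phi_i(a)$ be the network output on $x_i$ when this contribution is replaced by $a$. Let $\beta_i(a)=\max_{l<k\le L}\|b_k(x_i)\|_\infty$ in the same modified network, with $\beta_i=0$ if $l=L$. These functions depend only on $\zeta$.

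Since $\|W_k\|_{\rm op}\le3\sqrt m$ for $k\ge l+2$, we have $\|\nabla\phi_i\|\le C$. The recursion (7), with these weights unchanged, gives

$$\|\nabla\phi_i(a)-\nabla\phi_i(a')\|+|\beta_i(a)-\beta_i(a')|\le C\beta_i(a')\|a-a'\|\qquad\text{for all }a,a'.\tag{11}$$

Define

$$H=1+\max_i|h_{l,j}(x_i)|,\qquad M=\max_i|\langle\nabla\phi_i(0),w\rangle|,\qquad V=H+M.$$

Under the prior on $(v,w)$, both $z_{l,j}(x_i)$ and $\langle\nabla\phi_i(0),w\rangle$ are centered Gaussians with variance at most $C$. So there is a constant $c_1>0$ such that

$$\mathbb P[V>t]\le Cne^{-c_1t^2}\qquad(t\ge0).\tag{12}$$

In particular, $\mathcal T=\{(v,w):V\le C\sqrt\Lambda,\ \|w\|\le3\sqrt m\}$ has prior probability at least $1/2$.

*Replacing it by a typical neuron.* Fix $(v,w)\in\mathcal A$, and let $H,M,V$ refer to this point. Then $\|a_i\|\le3H$ and $\beta_i(a_i)\le\alpha/\sqrt m$. Apply (11) with $a'=a_i$. This gives $\beta_i(0)\le C\alpha H/\sqrt m$, and it shows that $\nabla\phi_i$ varies by at most $C\alpha H/\sqrt m$ on the segment $[0,a_i]$. Since $\sqrt m\,b_{l,j}(x_i)=\langle\nabla\phi_i(a_i),w\rangle$, we obtain

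$$\Big|\sqrt m\max_i|b_{l,j}(x_i)|-M\Big|\le C\alpha H,\qquad|\phi_i(a_i)-\phi_i(0)|\le\frac{HM+C\alpha H^2}{\sqrt m}.\tag{13}$$

Lemma 3 and (13) give $H\le C\sqrt s$ and $M\le C\alpha\sqrt s$.

Now take any $(\tilde v,\tilde w)\in\mathcal T$, with contributions $\tilde a_i$. Then $\|\tilde a_i\|\le C\sqrt\Lambda$, and (11) with $a'=0$ gives

$$|\phi_i(\tilde a_i)-\phi_i(0)|\le C\Lambda/\sqrt m+C\Lambda\beta_i(0)\le C\alpha\Lambda H/\sqrt m.$$

Replacing $(v,w)$ by $(\tilde v,\tilde w)$ therefore changes every output by at most

$$\Delta=\frac{C(HM+\alpha H^2+\alpha\Lambda H)}{\sqrt m}\le\frac{C\alpha\Lambda}{\sqrt m}\min\{s,V^2\}.$$

By (4), $\alpha\Lambda s/\sqrt m\le A^{L-1}C_*^{-1/2}$. If $C_*$ is large in terms of $A$, it follows that $\Delta\le1$ and $52s\Delta\le c_1V^2/2$. By (1) and $\mathcal L(v,w,\zeta)\le26s$,

$$\mathcal L(\tilde v,\tilde w,\zeta)\le e^\Delta\mathcal L(v,w,\zeta)\le\mathcal L(v,w,\zeta)+c_1V^2/2.$$

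*The conditional posterior.* Given $\zeta$, the posterior density of $(v,w)$ relative to its prior is $e^{-\mathcal L(v,w,\zeta)}/\mathbb E_{\tilde v,\tilde w}e^{-\mathcal L(\tilde v,\tilde w,\zeta)}$. Restricting the denominator to $\mathcal T$ shows that this density is at most $2e^{c_1V^2/2}$ on $\mathcal A$. By (12),

$$\pi(\mathcal A\cap\{V>t\}\mid\zeta)\le2\,\mathbb E\big[e^{c_1V^2/2}\mathbf 1\{V>t\}\big]\le Cne^{-c_1t^2/2}.$$

This is at most $e^{-27\Lambda}$ for $t=C\sqrt\Lambda$. On $\mathcal A\cap\{V\le t\}$, (13) gives $\sqrt m\max_i|b_{l,j}(x_i)|\le C\alpha\sqrt\Lambda$, with a constant that does not depend on $A$. We take $A$ to be at least this constant. Integrating over $\zeta$ proves (10). ∎

## E Proof of Theorem 3

Under the assumption, DNF formulas with $k$ variables and $k$ terms cannot be PAC learned in polynomial time, even improperly (Daniely and Vardi, 2021, Theorem 3.1). We show that a sampler would give such a learner. Asymptotic notation refers to $k\to\infty$ with $\delta$ fixed.

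Fix an integer $A>80/\delta$, and set $d=k^4$, $n=k^A$ and $m=\lceil n^{2-\delta/4}\rceil$. Draw $n$ examples labeled by the unknown formula. Map each input $a\in\{\pm1\}^k$ to $x=(a,1,t)/\sqrt d$, where $t\in\{\pm1\}^{d-k-1}$ is an independent uniform tag.

*The margin.* By Hoeffding's inequality, with probability $1-o(1)$ we have $|x_i^\top x_j|\le1/k$ for all $i\ne j$. The kernel is $K_1(x,x')=\sum_r\hat\sigma_r^2(x^\top x')^r$, where the $\hat\sigma_r$ are the normalized Hermite coefficients of $\tanh$. Infinitely many of them are nonzero, so we may fix $r>A$ with $\hat\sigma_r\ne0$.

Every term of the series is a positive semidefinite kernel. Gershgorin's theorem, applied to the $r$-th term, bounds the least eigenvalue of the Gram matrix below by $\hat\sigma_r^2(1-nk^{-r})\ge\hat\sigma_r^2/2$. The labels thus have an interpolant of squared norm $O(n)$. Hence $\gamma^{-4+\delta}=O(n^{2-\delta/2})\le m$ for large $k$.

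*The marginal likelihood.* For each term of the formula, sum its $\pm1$-valued literals, subtract their number, and add $1$. The result is a linear form $v^\top x$ with $\|v\|=O(k^3)$. It equals $1$ when the term is true and is at most $-1$ otherwise. Add $k-1$ copies of the constant form $1$. The resulting vectors satisfy

$$y\sum_{j=1}^{2k-1}\operatorname{sign}(v_j^\top x)\ge1,$$

because the sum is twice the number of true terms minus one.

Define $\bar\theta$ by giving $\lceil k\sqrt m\rceil$ neurons the incoming weights $kv_j$ and the outgoing weight $1$, for each $j$. All other entries are zero. This uses fewer than $m$ neurons, and $\|\bar\theta\|^2=O(k^{10}\sqrt m)$.

Let $\theta\sim\mathcal N(\bar\theta,I)$. Since $1-\tanh z\le2e^{-2z}$, for large $k$ we have

$$\mathbb E[y_if_\theta(x_i)]\ge k(1-4ke^{2-2k})\ge k/2.$$

Also, $f_\theta(x_i)$ is $m^{-1/2}$ times a sum of $m$ independent variables with bounded sub-Gaussian norms. Hence $\mathbb E\ell(u_i)\le\mathbb Ee^{-u_i}=O(e^{-k/2})$, and so $\mathbb E\mathcal L=o(1)$. By (F1), for every realization of the sample,

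$$\mathcal F=O(k^{10}\sqrt m).$$

Since $k^{10}=o(n^{\delta/8})$, this is $o(n)$. It is also at most $m^{1/2+\delta}$ for large $k$.

*The learner.* With probability $1-o(1)$, the instance satisfies both conditions of the theorem. Run the sampler to obtain $\theta$, draw one fresh tag $t$, and output the hypothesis $a\mapsto\operatorname{sign}f_\theta((a,1,t)/\sqrt d)$.

By Lemma 2, this hypothesis has expected error at most $1/10+o(1)$. Rounding is harmless: Lemma 2 counts all points with $yf_\theta(x)\le1$, and $\|\theta\|\le2\sqrt p$ with posterior probability $1-o(1)$ by (9). By Markov's inequality, the error is at most $1/4$ with probability at least $1/2$. Boosting (Schapire, 1990) turns this into a polynomial-time PAC learner, which is a contradiction. ∎
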